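# Functions Recovered by Only One Smooth Entropy

Claude

*Autonomous unpublished manuscript*

The best entropy estimates of a function $\bar x$ minimize $\int\phi(x)$ among the functions $x$ that share its first $n$ moments. We ask whether uniform convergence of these estimates can rank one entropy above another, and show that for smooth entropies with $\phi''>0$ it cannot. Given such a $\phi$ and a compact interval $J$ interior to its domain, we construct a continuous function with range $J$ that is the uniform limit of its estimates for $\phi$. Any other such entropy with this property must agree on $J$ with a positive multiple of $\phi$ plus an affine function. There is such a function both for algebraic and for trigonometric moments. In the algebraic case we also find the exact smoothness at which the entropy begins to matter. The function can have polynomial approximation error $O(\lambda_nn^{-1/2})$ for any prescribed $\lambda_n\to\infty$, whereas for error $O(n^{-1/2})$ uniform convergence does not depend on the entropy.

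## 1. Introduction

A function $\bar x$ on an interval is to be reconstructed from finitely many of its moments. Best entropy estimation picks, among all functions with these moments, the one that minimizes $\int\phi(x)$ for a given convex $\phi$. Different choices of $\phi$ give different estimates, and the merits of the Boltzmann–Shannon and Burg entropies have long been debated (see [12]). P. Borwein and Lewis [6] point to convergence, as more moments are supplied, as a basis for comparison. Their theorem, however, treats a wide class of entropies alike: the estimates converge uniformly when $\phi'(\bar x)$ is analytic on a large enough neighbourhood of the interval.

The other uniform convergence theorems for these estimates that we know of also give sufficient conditions of smoothness type. See [5] and [3] for the Boltzmann–Shannon entropy, and [4] for entropies of Fermi–Dirac type. In the negative direction, the trigonometric Burg estimates are the functions $|p_n|^{-2}$, where the $p_n$ are orthonormal on the circle for the weight $\bar x$. Ambroladze's examples [1] therefore show that they need not converge uniformly to a continuous positive $\bar x$. None of these results says whether one entropy succeeds on more functions than another.

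We show that this never happens for smooth entropies with positive second derivative, compared on a common compact interval of values. Each of them uniformly recovers a continuous function on which all the others fail, apart from its own trivial modifications. The nearest earlier result seems to be Salem's theorem that the functions with uniformly convergent Fourier series do not form an algebra ([11], see also [8]). Our trigonometric construction exploits the same phenomenon.

Section 2 states the results for algebraic moments, including the sharp smoothness threshold. Section 3 gives an explicit necessary and sufficient condition for uniform convergence, valid when $\bar x(\cos\theta)$ is Hölder continuous with exponent greater than $1/4$. Section 4 uses it to separate the entropies. Section 5 separates them in the trigonometric case by a different argument, which does not locate the threshold.

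## 2. Comparing Entropies

In this paper an *entropy* is a closed convex function $\phi:\mathbb R\to(-\infty,+\infty]$ whose domain has non-empty interior $I_\phi$, on which $\phi$ is $C^\infty$ and $\phi''>0$. We write $\psi$ for the inverse of $\phi'$. Examples are the Boltzmann–Shannon entropy $u\log u-u$, the Burg entropy $-\log u$, and $u^2/2$. Two entropies are *equivalent on* an interval $J$ if one is a positive multiple of the other plus an affine function on $J$. Intervals are always non-degenerate.

It is convenient to take moments on $[-1,1]$. For a continuous $\bar x:[-1,1]\to I_\phi$, consider

$$
(BE_n)\quad\begin{cases}\inf&\int_{-1}^1\phi(x(s))\,ds\\ \text{subject to}&\int_{-1}^1x(s)s^i\,ds=\int_{-1}^1\bar x(s)s^i\,ds,\quad i=0,\dots,n,\\&x\in L_1[-1,1].\end{cases}
$$

We say that $\phi$ *recovers* $\bar x$ if $(BE_n)$ has an optimal solution $x_n$ for all large $n$, and $\|x_n-\bar x\|_\infty\to0$. Let $\mathcal P_n$ denote the polynomials of degree at most $n$, and $E_n(f)$ the uniform distance from $f$ to $\mathcal P_n$. The following result is proved in Section 4.

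**Theorem 2.1.** *Let $\phi$ be an entropy, let $J\subset I_\phi$ be a compact interval, and let $0<\lambda_n\to\infty$. There is a continuous function $\bar x$ with range $J$ and $E_n(\bar x)=O(\lambda_nn^{-1/2})$ such that an entropy $\tilde\phi$ with $J\subset I_{\tilde\phi}$ recovers $\bar x$ if and only if it is equivalent to $\phi$ on $J$.*

Thus some positive continuous function is recovered by the Burg entropy and not by the Boltzmann–Shannon entropy, and for another the reverse holds. For $\phi(u)=u^2/2$ the estimates are the Legendre partial sums. So some function has a uniformly convergent Legendre series, yet is recovered only by entropies that are quadratic on its range.

The factor $\lambda_n$ cannot be omitted, as we show in Section 3.

**Theorem 2.2.** *Suppose $E_n(\bar x)=O(n^{-1/2})$, and let $\phi$ be any entropy such that $\bar x$ takes values in $I_\phi$. Then $\phi$ recovers $\bar x$ if and only if*
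$$\int_0^\pi\bar x(\cos\theta)\cos n\theta\,d\theta=o(n^{-1/2}).$$

We use the moment-matching description of the estimates, as in [6]. The local version we need requires no growth conditions on $\phi$.

**Lemma 2.3.** *The entropy $\phi$ recovers $\bar x$ if and only if, for large $n$, there are $\pi_n\in\mathcal P_n$ converging uniformly to $\bar y:=\phi'(\bar x)$ such that $\psi(\pi_n)$ is feasible for $(BE_n)$.*

*Proof.* We have $\phi(x)\ge\phi(\psi(\pi_n))+\pi_n\cdot(x-\psi(\pi_n))$, with equality only where $x=\psi(\pi_n)$. Integration shows that a feasible $\psi(\pi_n)$ is the unique optimal solution. Conversely, suppose $x_n$ is optimal and takes values in a compact subset of $I_\phi$. Differentiating the objective gives $\int\phi'(x_n)g=0$ for all bounded $g$ orthogonal to $\mathcal P_n$, so $\phi'(x_n)\in\mathcal P_n$. ∎

## 3. A Convergence Criterion

We identify $f(s)$ with the even function $f(\cos\theta)$, and write $z=e^{i\theta}$ and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f\,d\theta$. For $0<\gamma<1$, let $\Lambda_\gamma$ be the space of periodic functions that are Hölder continuous in $\theta$ with exponent $\gamma$. By the theorems of Jackson and Bernstein, its norm is equivalent on even functions to $\|f\|_\infty+\sup_nn^\gamma E_n(f)$. By Privalov's theorem, the operator
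$$Hf:=\hat f(0)+2\sum_{k>0}\hat f(k)z^k$$
is bounded on $\Lambda_\gamma$. For these facts see [15, Chapter III].

For an even $x\in\Lambda_\gamma$ with values in $I_\phi$, put
$$D=D[\phi,x]:=\exp\left(-\tfrac12H\log\phi''(x)\right),\qquad\Gamma(z):=\left(\frac{1+z}{1-z}\right)^{1/2}.$$
Thus $D$ is the Szegő function of $1/\phi''(x)$. Both $D$ and $1/D$ are analytic in the disc and Hölder continuous on its closure, they have real Taylor coefficients, and $|D|^2=1/\phi''(x)$ on the circle. Define
$$T_n^\pm(\phi,x):=\sqrt n\,\big\langle\phi'(x)\,D\,\Gamma^{\pm1}z^{n+1}\big\rangle .$$
If $G$ belongs to the Hardy space $H^1$, then $f\mapsto\langle fGz^{n+1}\rangle$ vanishes on $\mathcal P_n$. Hence
$$|\langle fGz^{n+1}\rangle|\le E_n(f)\,\langle|G|\rangle.\tag{1}$$

**Theorem 3.1.** *Suppose $\bar x$ takes values in $I_\phi$ and $E_n(\bar x)=O(n^{-\gamma})$ for some $\gamma>1/4$. Then $\phi$ recovers $\bar x$ if and only if $T_n^+(\phi,\bar x)\to0$ and $T_n^-(\phi,\bar x)\to0$.*

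For the proof we may assume $\gamma<1/2$. Put $w:=1/\phi''(\bar x)=\psi'(\bar y)$, which is positive and Hölder continuous. For $a,b\ge0$, let $p_n^{a,b}$ be the orthonormal polynomials for the weight $(1-s)^a(1+s)^bw$, and let $P_n^{a,b}$ be the corresponding partial sum operators. Write $P_n:=P_n^{0,0}$. In this section $\|\cdot\|_r$ is the norm of $L_r([-1,1],ds)$, and constants are independent of $n$.

We use the following results of Badkov [2] and Nevai [10, Chapter 9] on such weights:
$$|p_n^{a,b}(s)|\le C(1-s+n^{-2})^{-a/2-1/4}(1+s+n^{-2})^{-b/2-1/4},\tag{2}$$
$$p_n^{a,b}(1)\asymp n^{a+1/2},\qquad|p_n^{a,b}(-1)|\asymp n^{b+1/2},\tag{3}$$
and, if $1<r<\infty$ and $|c+1/r-(a+1)/2|<1/4$,
$$\|(1-s^2)^cP_n^{a,a}f\|_r\le C\|(1-s^2)^cf\|_r.\tag{4}$$
For $w=1$, inequality (4) is due to Muckenhoupt [9].

Set $|f|_r:=n^{2/r}\|f\|_r$. Nikolskii's inequality then reads $|p|_l\le C|p|_r$ for $p\in\mathcal P_n$ and $1\le r\le l\le\infty$. The operators $P_n$ are not uniformly bounded on $L_r$ for $r>4$, but two endpoint values account for the failure.

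**Lemma 3.2.** *For $4<r<\infty$, $n\geq2$ and continuous $f$,*
$$|P_nf|_r\le C\big(|f|_r+|P_nf(1)|+|P_nf(-1)|\big).$$

*Proof.* Let $g:=(1-s^2)P^{1,1}_{n-2}\big(f/(1-s^2)\big)$. By (4) with $a=c=1$, we have $|g|_r\le C|f|_r$. The polynomial $P_nf-g\in\mathcal P_n$ is orthogonal to $\mathcal P_{n-2}$ for the weight $w$. It is therefore a combination of $U:=(1+s)p_{n-1}^{0,1}$ and $V:=(1-s)p_{n-1}^{1,0}$. Evaluating at $\pm1$ gives
$$P_nf=g+P_nf(1)\frac U{U(1)}+P_nf(-1)\frac V{V(-1)}.$$
By (2) and (3), $|U(s)/U(1)|\le C(1+n^2(1-s))^{-1/4}$. Since $r>4$, this gives $|U/U(1)|_r\le C$. The same argument applies to $V$. ∎

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, $\phi$ recovers $\bar x$ if and only if $R_n:=P_n\bar y-\bar y$ tends to zero at both endpoints.*

*Proof.* Fix $r$ with $2/\gamma<r<8$, so that $r>4$, and write $[u]:=|u|_r+\|u\|_\infty$. Let $f_n$ be $\bar y$ minus its best approximation from $\mathcal P_n$. Then $[f_n]\to0$ and $R_n=P_nf_n-f_n$.

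For uniformly small $u$, define $\mathcal N(u)$ by
$$\psi(\bar y+u)-\psi(\bar y)=w\cdot(u+\mathcal N(u)),$$
so that $|\mathcal N(u)|\le Cu^2$. The function $\bar y+u$ belongs to $\mathcal P_n$ and makes $\psi(\bar y+u)$ feasible exactly when
$$u=R_n-P_n\mathcal N(u).\tag{5}$$
Since $2<r/2<4$, Nikolskii's inequality and (4) with $a=c=0$ give
$$[P_n\mathcal N(u)]\le C|P_n\mathcal N(u)|_{r/2}\le C|u^2|_{r/2}=C|u|_r^2.\tag{6}$$

Suppose $R_n(\pm1)\to0$. Lemma 3.2 applied to $f_n$, together with Nikolskii's inequality, gives $[R_n]\to0$. By (6), for large $n$ the right side of (5) maps the non-empty compact convex set
$$\{u\in\mathcal P_n-\bar y:[u]\le2[R_n]\}$$
continuously into itself. By Brouwer's theorem and Lemma 2.3, $\phi$ recovers $\bar x$.

Conversely, suppose (5) has solutions $u_n$ tending uniformly to zero. Since $u_n+f_n=P_n(f_n-\mathcal N(u_n))$, Lemma 3.2 gives
$$|u_n|_r\le C\|u_n\|_\infty|u_n|_r+o(1).$$
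Hence $|u_n|_r\to0$, and then $R_n\to0$ uniformly by (5) and (6). ∎

It remains to evaluate $R_n(\pm1)$. We use a quantitative form of Szegő's asymptotics in the mean [14, Chapter XII].

*Proof of Theorem 3.1.* The reflection $s\mapsto-s$ corresponds to $z\mapsto-z$ and interchanges $T_n^+$ and $T_n^-$ up to sign. So it suffices to show that $R_n(1)\to0$ if and only if $T_n^+\to0$.

Put $d\mu:=(1-s)w\,ds$ and $p_n:=p_n^{1,0}$. The kernel $\sum_{k\le n}p_k^{0,0}(1)p_k^{0,0}(s)$ is $\mu$-orthogonal to $\mathcal P_{n-1}$, so it equals $\kappa_np_n(s)$ for some constant $\kappa_n$. Setting $s=1$ and using (3) gives $\kappa_n\asymp\sqrt n$. With $f_n$ as above,
$$R_n(1)=\kappa_n\int_{-1}^1f_np_nw\,ds+o(1).\tag{7}$$

Define
$$\Phi(z):=\frac{\Gamma(z)}{(1-z^2)D(z)},\qquad\tau_n(\cos\theta):=\operatorname{Re}\big(z^{-n}\Phi(z)\big)\quad(0<\theta<\pi).$$
On this arc $\Gamma=e^{i\pi/4}|\Gamma|$ and $1-z^2=-2iz\sin\theta$. It follows that $d\mu=\frac14|\Phi|^{-2}d\theta$ and $\tau_nw\sin\theta=-\frac12\operatorname{Re}(D\Gamma z^{n+1})$. Thus, for real continuous $f$,
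$$\langle fD\Gamma z^{n+1}\rangle=-\frac2\pi\int_{-1}^1f\tau_nw\,ds.\tag{8}$$
By (1) and (8), $\tau_n$ is $\mu$-orthogonal to $\mathcal P_{n-1}$. By the Riemann–Lebesgue lemma, $\int\tau_n^2\,d\mu\to\pi/8$.

We next approximate $\tau_n$ from $\mathcal P_n$. Let $\rho:=1-(\log n)^2/n$, and let $Q$ be the Taylor polynomial of degree $n$ of $\Phi(\rho z)$. The coefficients of $\Phi$ grow at most polynomially, so $Q(z)-\Phi(\rho z)=O(1/n)$ on the circle. Also
$$\frac{\Phi(\rho z)}{\Phi(z)}=\left(\frac{1-z}{1-\rho z}\right)^{3/2}\left(\frac{1+z}{1+\rho z}\right)^{1/2}\frac{D(z)}{D(\rho z)}.$$
The three factors are bounded. The first two differ from $1$ by $O(\min\{1,(1-\rho)/|1\mp z|\})$, and the last by $O((1-\rho)^\gamma)$. Hence $Q/\Phi-1$ has norm $O(n^{-\gamma}\log n)$ in $L_2(d\theta)$, and so does $\tau_n-\operatorname{Re}(z^{-n}Q)$ in $L_2(\mu)$.

Since $\operatorname{Re}(z^{-n}Q)\in\mathcal P_n$, orthogonal projection onto $\mathcal P_n$ gives
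$$\tau_n=b_np_n+e_n,\qquad b_n^2\to\pi/8,\qquad\|e_n\|_{L_2(\mu)}=O(n^{-\gamma}\log n).$$
Apply the Cauchy–Schwarz inequality on $[-1,1-n^{-2}]$, and the bound $|\tau_n|+|p_n|\le C(1-s)^{-3/4}$ on the rest of the interval. This yields $\|e_n\|_1=O(n^{-\gamma}\log^2n)$. By (8) with $f=f_n$,
$$T_n^+=-\frac2\pi b_n\sqrt n\int_{-1}^1f_np_nw\,ds+O(n^{1/2-2\gamma}\log^2n).$$
The error tends to zero because $\gamma>1/4$. Comparison with (7) completes the proof. ∎

*Proof of Theorem 2.2.* For real $f\in\Lambda_{1/2}$, the functions
$$g_n:=\sqrt n\,\big(f(\theta)-f(\theta+\pi/n)\big)z^n$$
are uniformly bounded, and $\hat g_n(k)=\sqrt n(1+e^{i\pi k/n})\hat f(k-n)$. So $\hat f(n)=o(n^{-1/2})$ if and only if $g_n\to0$ weak* in $L_\infty$. Replacing $f$ by $F(f)$, with $F$ smooth, replaces $g_n$ by $F'(f)g_n+o(1)$. The coefficient condition therefore holds for $\bar x$ if and only if it holds for $\bar y$.

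Let $q_n$ be the best approximation to $\bar y$ of degree at most $n/2$. The functions $r_n:=\sqrt n(\bar y-q_n)z^{n+1}$ are uniformly bounded. If $\bar y$ satisfies the coefficient condition, then $r_n\to0$ weak*, and so $T_n^\pm=\langle r_nD\Gamma^{\pm1}\rangle\to0$.

Conversely, if $T_n^+\to0$, then
$$\langle r_nD\Gamma z^k\rangle=\sqrt{n/(n+k)}\;T^+_{n+k}\to0\qquad\text{for each }k\ge0.$$
The function $D\Gamma$ is outer, so its polynomial multiples are dense in $H^1$ by Beurling's theorem [7, Chapter 7]. Hence $\langle r_n\rangle\to0$, which is the coefficient condition for $\bar y$. Now apply Theorem 3.1. ∎

## 4. Separating Entropies

Fix $\phi$, $J$ and $(\lambda_n)$ as in Theorem 2.1. We may assume $\lambda_n\le n^{1/6}$, so that
$$\|f\|_\lambda:=\|f\|_\infty+\sup_{n\ge1}\sqrt n\,E_n(f)/\lambda_n$$
dominates the norm of $\Lambda_{1/3}$ on even functions. Let $\mathcal K_j$ consist of the entropies $\tilde\phi$ with $J\subset I_{\tilde\phi}$ such that, on $J$, $\tilde\phi''\ge1/j$ and the derivatives of orders one to four are bounded by $j$. Every entropy under consideration belongs to $\mathcal K_j$ for all large $j$.

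We first linearize the criterion.

**Lemma 4.1.** *Suppose $x$ and $x+h$ are even, take values in $J$, and have $\Lambda_{1/2}$ norms at most $K$. Let $\tilde\phi\in\mathcal K_j$ and $D=D[\tilde\phi,x]$. Then, for all $n$,*
$$\Big|T_n^\pm(\tilde\phi,x+h)-T_n^\pm(\tilde\phi,x)-\sqrt n\,\big\langle h\,\overline D^{\,-1}\Gamma^{\pm1}z^{n+1}\big\rangle\Big|\le C(j,K)\|h\|_\infty^{1/2}.$$

*Proof.* Put $D_1:=D[\tilde\phi,x+h]$ and $r:=h^2\int_0^1(1-t)\tilde\phi'''(x+th)\,dt$. Since $\tilde\phi''(x)D=1/\overline D$, the expression to be estimated is
$$\sqrt n\,\big\langle\tilde\phi'(x+h)(D_1-D)\Gamma^{\pm1}z^{n+1}\big\rangle+\sqrt n\,\big\langle rD\Gamma^{\pm1}z^{n+1}\big\rangle.$$
The function $\log\tilde\phi''(x+h)-\log\tilde\phi''(x)$ is uniformly $O(\|h\|_\infty)$ and is bounded in $\Lambda_{1/2}$. Its $\Lambda_{1/4}$ norm is therefore $O(\|h\|_\infty^{1/2})$, and Privalov's theorem gives $\|D_1-D\|_\infty\le C\|h\|_\infty^{1/2}$. The $\Lambda_{1/2}$ norms of $\tilde\phi'(x+h)$ and $r$ are $O(1)$ and $O(\|h\|_\infty)$ respectively. Apply (1) to both terms. ∎

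To compare $\tilde\phi$ with $\phi$, put
$$g:=\tfrac12\log(\tilde\phi''/\phi''),\qquad G:=D[\phi,x]/D[\tilde\phi,x]=\exp H(g(x)).$$
The two entropies are equivalent on $J$ exactly when $g'=0$ there. For real $\chi\in C_c^\infty(0,\pi)$ and $\zeta\in\{1,i\}$, define
$$L(\tilde\phi,x;\chi,\zeta):=\frac2\pi\operatorname{Re}\Big(\zeta\int_0^\pi\chi^2g'(x)\overline G\,d\theta\Big).$$
Call an even function $x$ *admissible* if it is $C^\infty$ in $\theta$, maps $\{0,\pi\}$ onto the endpoints of $J$, and maps $(0,\pi)$ into the interior of $J$.

The next lemma uses two perturbations. The first leaves a small oscillation in the Szegő function of each entropy. The second, at a much higher frequency, compensates for the Szegő function of $\phi$ and resonates with the oscillation that remains in $G$.

**Lemma 4.2.** *Given an admissible $x$, a pair $(\chi,\zeta)$, an integer $j$ and $\eta>0$, there are an admissible $x^*$ and an integer $N>1/\eta$ such that*

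(a) $\|x^*-x\|_\lambda\le\eta$;

(b) $|T_n^\pm(\phi,x^*)-T_n^\pm(\phi,x)|\le\eta$ *for all $n$*;

(c) $|T_N^+(\tilde\phi,x^*)-L(\tilde\phi,x;\chi,\zeta)|\le\eta$ *for all $\tilde\phi\in\mathcal K_j$.*

*Proof.* We may assume $\phi\in\mathcal K_j$. All estimates will be uniform over $\tilde\phi\in\mathcal K_j$.

Each perturbation $h$ will be smooth, even, supported in $\pm\operatorname{supp}\chi$, and satisfy $h=O(m^{-1/2})$ and $h'=O(m^{1/2})$ for a large parameter $m$. Such functions are bounded in $\Lambda_{1/2}$ and preserve admissibility for large $m$. Since $\sqrt nE_n(h)\le C\min\{1,\sqrt{n/m}\}$ and $\lambda_n\to\infty$, they also satisfy $\|h\|_\lambda\to0$ as $m\to\infty$. This will give (a). It also shows that the error in Lemma 4.1 tends to zero, uniformly in $n$. By symmetry, the linear term in that lemma is
$$\frac{\sqrt n}\pi\operatorname{Re}\int_0^\pi h\,\overline D^{\,-1}\Gamma^{\pm1}z^{n+1}\,d\theta.\tag{9}$$

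Let $c_M:=\chi e^{iM\theta^2}$ on $(0,\pi)$ and $c_M:=0$ on $(-\pi,0)$. For $f\in C^1(\operatorname{supp}\chi)$, van der Corput's estimates [13, Chapter VIII] give
$$\Big|\int_0^\pi fc_Mz^k\,d\theta\Big|\le C_\chi\|f\|_{C^1}\begin{cases}M^{-1/2}&\text{for all }k,\\(M+|k|)^{-1}&\text{for }k\ge0\text{ or }k\le-4\pi M.\end{cases}\tag{10}$$
Fix $\varepsilon>0$ so small, in terms of $\chi$ and $\eta$ alone, that $\varepsilon C_\chi\|f\|_{C^1}\le\eta/3$ for $f=1$ and $f=\Gamma^{-2}$.

*First perturbation.* Let $h$ be even and equal to $2\varepsilon^{-1}M^{-1/2}\operatorname{Re}c_M$ on $(0,\pi)$, and put $x_1:=x+h$. By (10), applied separately for $n\le4\pi M$ and $n>4\pi M$, the term (9) is $O(M^{-1/2})$ uniformly in $n$. Hence
$$\sup_n|T_n^\pm(\phi,x_1)-T_n^\pm(\phi,x)|\to0\qquad(M\to\infty).\tag{11}$$

Let $G_1:=D[\phi,x_1]/D[\tilde\phi,x_1]=G\exp Hv$, where
$$v:=g(x_1)-g(x)=g'(x)h+O(1/M).$$
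As in Lemma 4.1, $\|Hv\|_\infty\to0$. Also $Hv=O(M^{-1/2})$ in $L_2(d\theta)$. With $a:=g'(x)c_M$ we have
$$g'(x)h=\varepsilon^{-1}M^{-1/2}\big(a(\theta)+\overline{a(-\theta)}+\overline{a(\theta)}+a(-\theta)\big).$$
By (10), the part of $a$ with non-positive frequencies has $L_2$ norm $O(M^{-1/2})$. Up to errors of this size, $H$ doubles the first two terms in the bracket and annihilates the other two. Consequently
$$G_1=G\cdot\big(1+2\varepsilon^{-1}M^{-1/2}g'(x)c_M\big)+o(M^{-1/2})\qquad\text{in }L_2(0,\pi).$$
The functions $g(x)$ are bounded in $C^2$, so the functions $G$ are bounded in $C^1$, and (10) gives $\int c_M\overline G=O(1/M)$. Since $|c_M|^2=\chi^2$, we obtain
$$\frac{\varepsilon\sqrt M}\pi\operatorname{Re}\Big(\zeta\int_0^\pi c_M\overline{G_1}\,d\theta\Big)\to L(\tilde\phi,x;\chi,\zeta).\tag{12}$$
Fix $M$ so large that $x_1$ is admissible, $\|h\|_\lambda\le\eta/2$, and the errors in (11) and (12) are at most $\eta/3$.

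*Second perturbation.* Put $b:=\zeta\varepsilon\sqrt M\,c_M\,\overline{D[\phi,x_1]}/\Gamma$. Let $x^*-x_1$ be even and equal to $2N^{-1/2}\operatorname{Re}(bz^{-N-1})$ on $(0,\pi)$. Substitute this in (9), with $D=D[\tilde\phi,x_1]$. The term containing $\bar bz^{n+N+2}$ is $O(1/N)$ uniformly in $n$, by one integration by parts. Thus, uniformly in $n$ as $N\to\infty$,
$$T_n^\pm(\tilde\phi,x^*)-T_n^\pm(\tilde\phi,x_1)=\sqrt{\frac nN}\,\frac{\varepsilon\sqrt M}\pi\operatorname{Re}\Big(\zeta\int_0^\pi c_M\overline{G_1}\,\Gamma^{\pm1-1}z^{n-N}d\theta\Big)+o(1).\tag{13}$$

If $\tilde\phi=\phi$, then $G_1=1$. By (10) and the choice of $\varepsilon$, the main term in (13) then has modulus at most $\eta/3$ for $n\le2N$, and it is $O(1/N)$ for $n>2N$. With (11), this gives (b) for large $N$.

For general $\tilde\phi$, take $n=N$ and the upper sign. The main term in (13) is then the left side of (12), while $T_N^+(\tilde\phi,x_1)=O(N^{-1/2})$ by (1). This gives (c) for large $N$. ∎

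*Proof of Theorem 2.1.* Choose countably many non-zero real functions $\chi\in C_c^\infty(0,\pi)$ so that every subinterval contains the support of one of them. Let $(\chi_j,\zeta_j)$ list each resulting pair $(\chi,\zeta)$ infinitely often. For fixed $n$, $\chi$ and $\zeta$, both $T_n^\pm(\tilde\phi,x)$ and $L(\tilde\phi,x;\chi,\zeta)$ are continuous in the $J$-valued function $x$ for the norm $\|\cdot\|_\lambda$, uniformly over each $\mathcal K_j$.

Let $x^{(0)}$ be affine in $s$ with range $J$. Obtain $x^{(j)}$ and $N_j$ by applying Lemma 4.2 to $x^{(j-1)}$, $(\chi_j,\zeta_j)$, $j$ and $\eta_j$. Here $\eta_1=1$, and $\eta_{j+1}\le\eta_j/2$ is chosen so small that
$$|T^+_{N_j}(\tilde\phi,x)-T^+_{N_j}(\tilde\phi,x^{(j)})|\le\eta_j\tag{14}$$
for all $\tilde\phi\in\mathcal K_j$ and all $J$-valued $x$ with $\|x-x^{(j)}\|_\lambda\le2\eta_{j+1}$. The $x^{(j)}$ converge in $\|\cdot\|_\lambda$ to a function $\bar x$ with range $J$. It has the required smoothness, and Theorem 3.1 applies to it.

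For each $j$, the sequences $T_n^\pm(\phi,x^{(j)})$ tend to zero by (1). By (b), they converge to $T_n^\pm(\phi,\bar x)$ uniformly in $n$ as $j\to\infty$. Hence $\phi$ recovers $\bar x$. So does any entropy equivalent to $\phi$ on $J$, since passing to it multiplies $T_n^\pm$ by a constant.

Now suppose $\tilde\phi$ recovers $\bar x$. Let $j\to\infty$ through the indices for which $(\chi_j,\zeta_j)$ is a given pair $(\chi,\zeta)$. By (c) and (14),
$$L(\tilde\phi,\bar x;\chi,\zeta)=\lim T^+_{N_j}(\tilde\phi,\bar x)=0.$$
This holds for every pair, so the continuous function $g'(\bar x)\overline G$ vanishes on $(0,\pi)$. Since $G$ has no zeros, $g'=0$ on $J$. ∎

## 5. The Trigonometric Case

Now let $\bar x$ be $2\pi$-periodic, and take moments on $[-\pi,\pi]$ against the space $\mathcal T_n$ of real trigonometric polynomials of degree at most $n$. The constraints become $S_nx=S_n\bar x$, where $S_n$ is the Fourier partial sum operator. Recovery is defined as before, and Lemma 2.3 holds with the same proof. Norms in this section refer to $d\theta$.

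**Theorem 5.1.** *Let $\phi$ be an entropy and $J\subset I_\phi$ a compact interval. There is an even continuous periodic function $\bar x$ with range $J$ which $\phi$ recovers from its trigonometric moments, and such that every entropy $\tilde\phi$ with $J\subset I_{\tilde\phi}$ that does so is equivalent to $\phi$ on $J$.*

We use the bound $\|S_nf\|_\infty\le C\log(n+2)\|f\|_\infty$ without comment. Since the Dirichlet kernel is $O(1/|\theta|)$, we also have
$$\|S_n(gf)-gS_nf\|_\infty\le C\|g'\|_\infty\|f\|_1.\tag{15}$$
Our building block is a polynomial with bounded partial sums whose square has a large one, as in Salem's phenomenon. The large sum must occur well beyond the degree of the polynomial itself.

**Lemma 5.2.** *For $\theta_0\in(0,\pi)$ and all large $N$, there is a real even trigonometric polynomial $a$, with frequencies in $0.9N\le|k|\le1.1N$, such that*

(a) $|a|\le2\sin^2\theta$, *and* $|a|\le C/N^2$ *outside the $N^{-1/4}$-neighbourhood of $\pm\theta_0$*;

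(b) $|a(\theta+\pi/N)+a(\theta)|\le CN^{-1/4}$;

(c) $\|S_na\|_\infty+\|S_n(a^2)\|_\infty\le C$ *for* $n\le1.1N$;

(d) $\|S_{2N}(a^2)\|_\infty\ge c\log N$.

*Here $C$ is absolute and $c>0$ depends only on $\theta_0$.*

*Proof.* Fix a smooth increasing $\omega$ with $\omega=0$ on $(-\infty,0]$ and $\omega=1$ on $[1,\infty)$. For $|\theta|\le\pi$ put
$$\xi:=N^{1/2}(|\theta|-\theta_0),\qquad\sigma_0:=\omega(\xi)\,\omega(N^{1/4}-\xi),\qquad\sigma:=\sigma_0\sin^2\theta.$$
With $m:=\lfloor N/20\rfloor$, let $a:=\sin^2\theta\cdot S_m(\sigma_0\cos\xi^2)\cdot\cos N\theta$.

The $k$th derivatives of $\sigma_0\cos\xi^2$ and $\sigma^2$ with respect to $\theta$ are $O(N^{3k/4})$. Their Fourier coefficients beyond $m$ therefore have absolute sum $O(N^{-2})$. This gives
$$a=\sigma\cos\xi^2\cos N\theta+O(N^{-2}),\qquad4a^2=\sigma^2(1+\cos2\xi^2)(1+\cos2N\theta)+O(N^{-2}),$$
and (a) and (b) follow.

The terms containing $\cos\xi^2$ or $\cos2\xi^2$ have uniformly bounded partial sums of all orders. Indeed, up to $O(1)$, these sums are bounded combinations of integrals
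$$\text{p.v.}\int f(\xi)e^{i(\alpha\xi^2+\beta\xi)}\frac{d\xi}{\xi-\xi_0},$$
where $|\alpha|\in\{1,2\}$, $\beta$ is real, and $\|f\|_\infty+\|f'\|_\infty+\int|f'|\le C$. The range $|\xi-\xi_0|\le1$ contributes a bounded multiple of a Dirichlet integral, plus $O(1)$. The rest is $O(1)$ by van der Corput's second derivative estimate.

The term $\sigma^2$ has uniformly bounded variation, and hence bounded partial sums. The last term, $\sigma^2\cos2N\theta$, has partial sums $O(N^{-2})$ for $n\le1.1N$. This proves (c).

For $n=2N$, the partial sum of the last term is $\frac12(\sigma^2)^\sim\sin2N\theta+O(1)$, where $\sim$ denotes the conjugate function. Choose $\theta\in[\theta_0-\pi/N,\theta_0]$ with $\sin2N\theta=1$. At this point the conjugate function integral gives
$$|(\sigma^2)^\sim(\theta)|\ge c\int_{2N^{-1/2}}^{N^{-1/4}/2}\frac{dt}t-O(1),$$
which proves (d). ∎

**Lemma 5.3.** *There are $\delta,C_1>0$, depending only on $\phi$ and $J$, with the following property. Fix $\theta_0$ and a trigonometric polynomial $y$ with values in $\phi'(J)$. Let $N$ be large enough, put $\varepsilon:=(\delta/\log N)^{1/2}$, and suppose $y+\varepsilon a$ takes values in $\phi'(J)$. Then for $1\le n\le1.1N$ there is $u\in\mathcal T_n$ with*
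$$\|u\|_\infty\le C_1\varepsilon,\qquad S_n\psi(y+u)=S_n\psi(y+\varepsilon a).$$

*Proof.* Put $h:=t\varepsilon a$, where $0\le t\le1$. Suppose $u\in\mathcal T_n$ satisfies $S_n\psi(y+u)=S_n\psi(y+h)$, and that $U:=\|u\|_\infty+\varepsilon$ is below a small constant depending only on $\phi$ and $J$. Testing the equation against $u$ gives $\|u\|_2\le C\|h\|_2\le CN^{-1/8}$.

With $\kappa:=\psi''(y)/(2\psi'(y))$, Taylor's formula gives
$$e:=\frac{\psi(y+u)-\psi(y+h)}{\psi'(y)}=u-h+\kappa(u^2-h^2)+O(U^3).$$
For large $N$, (15) shows that $\|S_ne\|_\infty\le\varepsilon^3$, and that taking $\kappa$ outside $S_n$ costs at most $\varepsilon^3$. Hence
$$u=S_nh+\kappa S_n(h^2)-\kappa S_n(u^2)+O(U^3\log N),\tag{16}$$
with constants depending only on $\phi$ and $J$.

Let $V$ be the de la Vallée Poussin multiplier that equals $1$ for $|k|\le0.7n$, equals $0$ for $|k|\ge0.8n$, and is linear between. Its norm on $L_\infty$ is bounded by an absolute constant. Since $VS_n=V$ and $Vh=0$, applying $V$ to $e$ gives $Vu=O(U^2)$.

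The square of $u_1:=u-Vu$ has no frequencies in $0.3n\le|k|\le1.4n$, so $S_n(u_1^2)=V(u_1^2)=O(U^2)$. Also $u^2-u_1^2=O(U^3)$. By (16) and Lemma 5.2(c),
$$U\le C_0(\varepsilon+U^2+U^3\log N),$$
where $C_0\ge1$ depends only on $\phi$ and $J$.

Take $\delta:=1/(16C_0^3)$. For large $N$ the last inequality excludes $U=2C_0\varepsilon$. The set of $t\in[0,1]$ for which a solution with $U<2C_0\varepsilon$ exists is therefore closed, by compactness. It is open by the implicit function theorem, since the Jacobian is a Gram matrix for the positive weight $\psi'(y+u)$. It contains $0$, and hence $1$. ∎

To show that the other entropies fail, we must estimate nonlinear terms without losing a logarithm at each step. We use a variant of bounded mean oscillation in which functions of period $2\pi/n$ play the part of constants.

Fix $n\ge2$, and consider arcs $I$ whose length is a multiple of $2\pi/n$. Put
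$$\|f\|_I:=\Big(\frac1{|I|}\int_If^2\Big)^{1/2},\qquad\|f\|_*:=\sup_I\,\min_g\|f-g\|_I,$$
where $g$ ranges over the real $L_2$ functions of period $2\pi/n$. Clearly $\|f\|_*\le\|f\|_\infty$. Write $f_I$ for the minimizing $g$, and set
$$f^\pm(\theta):=\tfrac12\big(f(\theta)\pm f(\theta+2\pi/n)\big).$$
The proof of the next lemma adapts the standard BMO argument for singular integrals [13, Chapter IV].

**Lemma 5.4.** *With an absolute constant $C$, we have $\|S_nf\|_*\le C\|f\|_*$ for $f\in L_2$. For $p\in\mathcal T_n$,*
$$\|p\|_\infty\le C(\|p\|_2+\|p\|_*\log n),\qquad\|p^-\|_\infty\le C\|p\|_*.$$

*Proof.* Let $I_k$ be concentric with $I$ and have length $\min\{2^k|I|,2\pi\}$. A function of period $2\pi/n$ has the same norm on all our arcs, so $f_{I_k}-f_{I_{k+1}}$ has norm at most $3\|f\|_*$ on each of them. Summing gives
$$\|f-f_I\|_{I_k}\le C(k+1)\|f\|_*,\qquad\|f\|_I\le C(\|f\|_2+\|f\|_*\log n).$$
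When $|I|=2\pi/n$, using the arc $I\cup(I+2\pi/n)$ gives $\|f^-\|_I\le C\|f\|_*$. Bernstein's inequality gives $\|p\|_\infty\le C\sup_{|I|=2\pi/n}\|p\|_I$ for all $p\in\mathcal T_n$. The two bounds for polynomials follow.

Now write $f=f_I+f_1+f_2$, where $f_1$ is the restriction of $f-f_I$ to $I_1$. The function $S_nf_I$ has period $2\pi/n$, and $\|S_nf_1\|_I\le C\|f\|_*$ by Bessel's inequality. The kernel of $S_n$ is a constant multiple of
$$\sin n(\theta-t)\cot\tfrac12(\theta-t)+\cos n(\theta-t).$$
In $S_nf_2$, replace $\theta$ in the cotangent by the centre of $I$. The resulting function has period $2\pi/n$, and on $I$ it differs from $S_nf_2$ by at most
$$C\sum_k2^{-k}\|f-f_I\|_{I_k}\le C\|f\|_*.\qquad∎$$

*Proof of Theorem 5.1.* Write $\phi'(J)=[A-B,A+B]$. Let $(\theta_j)_{j\ge1}$ list each point of a countable dense subset of $(0,\pi)$ infinitely often. Define
$$y_0:=A+B\cos\theta,\qquad y_j:=y_{j-1}+\varepsilon_ja_j,\qquad\varepsilon_j:=(\delta/\log N_j)^{1/2},$$
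where $a_j$ is given by Lemma 5.2 for $\theta_j$ and $N_j$. We require $\sum\varepsilon_j\le B/4$. Then $|y_j-y_0|\le\frac B2\sin^2\theta$, so each $y_j$ and the uniform limit $\bar y$ have range $\phi'(J)$. Put $\bar x:=\psi(\bar y)$.

Choose $N_j$ so large that Lemma 5.3 applies to $y_{j-1}$ and $\|y_{j-1}'\|_\infty\le\log N_j$. For $j\ge2$ and $1.1N_{j-1}\le n\le1.1N_j$, that lemma gives a moment-matching polynomial for $\psi(y_j)$ within $C_1\varepsilon_j$ of $y_{j-1}$. By the implicit function theorem, these finitely many solutions persist under all sufficiently small uniform changes of $y_j$, moving by at most $\varepsilon_j$. Choose the later $N_i$ so large that $\bar y-y_j$ is such a change and $\|\bar y-y_j\|_\infty\le1/N_j$. By Lemma 2.3, $\phi$ recovers $\bar x$.

Suppose now that $\tilde\phi$ recovers $\bar x$, with estimates $\tilde\psi(\tilde\pi_n)$. Put $F:=\tilde\phi'\circ\psi$. It suffices to prove $F''(\bar y(\theta_0))=0$ for each $\theta_0$ in our dense set, for then $F$ is affine on $\phi'(J)$.

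Let $j\to\infty$ through the indices with $\theta_j=\theta_0$. Drop the index from $N_j$, $\varepsilon_j$ and $a_j$, and write
$$y:=y_{j-1},\qquad n:=2N,\qquad u:=\tilde\pi_n-F(\bar y),\qquad\eta:=\|u\|_\infty+\varepsilon.$$
Then $\eta\to0$. Constants below are independent of $j$. Any negative power of $N$ times a power of $\log N$ is $O(\varepsilon^3)$.

*The equation for $u$.* By Jackson's theorem, $F(y)$ and $F'(y)$ are within $O(N^{-1}\log N)$ of polynomials of degree at most $N/2$. Taylor's formula therefore gives $F(\bar y)=q+f$, where $q\in\mathcal T_n$ and
$$f=\tfrac12F''(y)\varepsilon^2a^2+O(\varepsilon^3|a|^3+N^{-1}\log N).$$
Using Lemma 5.2(a) and the evenness of $y$, we get $\|f\|_2=O(N^{-1/8})$ and
$$f=\tfrac12F''(\bar y(\theta_0))\,\varepsilon^2a^2+O(\varepsilon^3).\tag{17}$$
Testing the moment conditions against $u+f\in\mathcal T_n$ gives $\|u\|_2\le C\|f\|_2=O(N^{-1/8})$.

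Put $Y:=F(y)$ and $\ell:=F(\bar y)-Y=\varepsilon F'(y)a+O(\varepsilon^2)$. Define
$$\Psi(Y,\ell,v):=\frac{\tilde\psi(Y+\ell+v)-\tilde\psi(Y+\ell)}{\tilde\psi'(Y)}-v,\qquad W:=\Psi(Y,\ell,u).$$
The moment conditions and (15) give $S_n(u+W)=O(\varepsilon^3)$. Since $u+f\in\mathcal T_n$, this means
$$u=S_n(f-W)-f+O(\varepsilon^3).\tag{18}$$

For $Y\in\tilde\phi'(J)$ and small $\ell$ and $v$, the function $\Psi$ is smooth and vanishes when $v=0$. Hence $\Psi$, $\Psi_Y$, $\Psi_\ell$ and $\Psi_{\ell\ell}$ are $O(|v|)$. Also $\Psi_v(Y,0,v)=O(|v|)$. We claim that, for $v=u$ and for $v=u^+$,
$$\|\Psi(Y,0,v)\|_*\le C\eta\|v\|_*+C\varepsilon^3.\tag{19}$$
On an arc $I$, freezing $Y$ at the centre changes $\Psi(Y,0,v)$ by at most $C\|Y'\|_\infty|I|\,\|v\|_I\le C\|v\|_2\log N=O(\varepsilon^3)$ in the norm $\|\cdot\|_I$. The function $v_I$ is obtained by averaging values of $v$, so $|v_I|\le\eta$. Replacing $v$ by $v_I$ therefore costs at most $C\eta\|v\|_*$, and leaves a function of period $2\pi/n$. This proves (19).

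*The estimate for $u^-$.* We have $W=\Psi(Y,0,u)+O(\varepsilon\eta)$. By (18), (19) and Lemma 5.4, $\|u\|_*\le C\varepsilon\eta+C\eta\|u\|_*$, so $\|u\|_*=O(\varepsilon\eta)$. Applying Lemma 5.4 to $u+f$ gives
$$u^-=O(\varepsilon\eta).$$

*The estimate for $W^+$.* By Lemma 5.2(b), $\ell^+=O(\varepsilon^2)$. Also $\ell^-=O(\varepsilon)$ and $Y^-=O(\varepsilon^3)$. Thus
$$
\begin{aligned}
W^+&=\tfrac12\Psi(Y,\ell^++\ell^-,u^++u^-)+\tfrac12\Psi(Y,\ell^+-\ell^-,u^+-u^-)+O(\varepsilon^3)\\
&=\Psi(Y,\ell^+,u^+)+O\big(\eta|\ell^-|^2+|\ell^-u^-|+|u^-|^2+\varepsilon^3\big)\\
&=\Psi(Y,0,u^+)+O(\varepsilon^2\eta),
\end{aligned}
$$
because the first-order terms in $\ell^-$ and $u^-$ cancel. Since $S_n$ commutes with translations, (18) also holds for $u^+$, $f^+$ and $W^+$. With (19) and Lemma 5.4, this gives
$$\|u^+\|_*\le C\varepsilon^2+C\|W^+\|_*,\qquad\|W^+\|_*\le C\eta\|u^+\|_*+C\varepsilon^2\eta.$$
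Hence $\|W^+\|_*=O(\varepsilon^2\eta)$. Since $\varepsilon^2\log N=\delta$, Lemma 5.4 now yields
$$\|S_nW^+\|_\infty\le C\big(\|W^+\|_2+\varepsilon^2\eta\log n\big)\to0.$$

It follows from (18) that $S_nf^+\to0$ uniformly. By Lemma 5.2(b), formula (17) holds for $f^+$ as well. Lemma 5.2(d) therefore gives
$$\|S_nf^+\|_\infty\ge\tfrac12c\,\delta\,|F''(\bar y(\theta_0))|-O(\varepsilon).$$
Thus $F''(\bar y(\theta_0))=0$, as required. ∎
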